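# Distributed submodular maximization with private rounding: a telescoping proof of the optimality gap

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper gives a short proof of the optimality gap of Rezazadeh and Kia's γ-private algorithm, which maximizes a normalized monotone submodular function under a partition matroid in $T$ communication rounds over a connected graph. The proof needs no second derivatives and no Lipschitz bound on the gradient. What an agent loses by acting on outdated information is at most what the other agents have gained in the meantime, and these gains telescope. The resulting error term is linear, rather than quadratic, in the total policy budget. We recover the published success probability when the gradient entries are sampled independently, as the original proof presumes. When the entries share one batch of samples, we recover it whenever it is at least $4^{-T}$, and we show that it can be false without such a restriction.**

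## I. Introduction

Consider a team $\mathcal A$ of agents that exchange messages along the edges of a connected undirected graph $\mathcal G$ of diameter $d$. Agent $a$ owns a finite nonempty policy set $\mathcal P_a$, disjoint from the others, and has a budget of $\kappa_a\ge1$ policies. The team shares a normalized, monotone increasing, submodular utility $f$ on $\mathcal P=\bigcup_a\mathcal P_a$ and seeks

$$\mathcal R^\star\in\arg\max\{f(\mathcal R):\ |\mathcal R\cap\mathcal P_a|\le\kappa_a,\ a\in\mathcal A\}.\tag{1}$$

The sequential greedy algorithm attains half of the optimum [1]. The continuous greedy algorithm ascends the multilinear extension of $f$, rounds the result, and attains the factor $1-1/\mathrm e$ [2], [3]. Its distributed versions use average consensus with exact gradients [4], or maximum consensus with sampled gradients [5], [6].

Rezazadeh and Kia [7] added a privacy parameter $\gamma$ to the latter scheme. The ascent stops early, and each agent assigns the remaining probability mass in secret. For $T$ rounds and $\gamma\in(0,1]$, set

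$$m=\sum_a\kappa_a,\qquad h=1-(1-\gamma)^{1/\max_a\kappa_a},\qquad\lambda=T/h.$$

Their main result [7, Theorem 4.1] asserts that the output $\bar{\mathcal R}$ satisfies

$$\mathbb E[f(\bar{\mathcal R})]\ge\alpha\,(1-\mathrm e^{-h})f(\mathcal R^\star),\qquad \alpha=1-\frac{2m^2d+m^2/2+m}{\lambda},\tag{2}$$

with probability at least

$$\pi=\prod_{i=1}^m\big(1-2\mathrm e^{-K_i/(8\lambda^2)}\big)^{n_iT}.\tag{3}$$

Here $K_i$ is the sample size and $n_i$ the number of policies of the $i$th sub-agent, defined below. The factors in (3) stand for probabilities, so we take them to be nonnegative whenever we refer to $\pi$. The statement in [7] also multiplies each exponent by a budget, which only lowers (3). At $\gamma=0$ its bound is trivial.

The proof in [7] imports four results from the extended version of [5]. It expands the multilinear extension to second order, bounds the distance between local and global gradients, and passes through two auxiliary ascent directions. The bounds in [5] and [6] have the same quadratic error term. More recent analyses avoid discretization, but they treat other algorithms: a server-assisted flow in continuous time with exact gradients [8], and a centralized Poisson process [9].

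Our proof replaces the smoothness analysis with one first-order inequality, (13), which handles the step size and the communication delay together. The only outside result it uses is Hoeffding's inequality. It also reduces the numerator in $\alpha$ to $m(2d+3/2)$.

Several ingredients are known, and we reprove them. The comparison with the optimum, the geometric recursion and the blockwise rounding come from [2], [3]. The lag of maximum consensus is analyzed in [5]. Valuing a step by the marginals at its end appears in [10], and telescoping delay terms is familiar from delayed gradient methods [11]. Our contribution is to charge an agent's outdated gradient to the progress of the other agents.

The probability (3) needs some care. It is obtained in [7] by multiplying one factor per gradient entry, which presumes that the entries are estimated independently. The pseudocode there, however, reuses one batch of samples for all entries. For independent estimates we prove (2)–(3) in full. For a shared batch we prove them whenever $\pi\ge4^{-T}$, and we show that the unrestricted claim is false. We do not address the separate privacy theorem of [7].

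## II. Notation

The $p$th entry of a vector $\mathbf x$ is $[\mathbf x]_p$. Inequalities and maxima of vectors are entrywise. We write $\mathbf 1_{\mathcal R}$ for the indicator vector of $\mathcal R$, $\mathbf 1_p$ for $\mathbf 1_{\{p\}}$, $\partial_p$ for the derivative in entry $p$, and $s_+$ for $\max(s,0)$. A *belief vector* $\mathbf x$ has entries in $[0,1]$, and the random set $\mathcal R_{\mathbf x}$ contains each $p$ independently with probability $[\mathbf x]_p$.

Hoeffding's inequality [12] states that an average of $K$ independent $[0,1]$-valued variables exceeds its mean by more than $s$ with probability at most $\mathrm e^{-2Ks^2}$. The same bound holds for deviations below the mean.

## III. Problem Reformulation

Following [7], replace agent $a$ by $\kappa_a$ mutually adjacent sub-agents, each of which selects one policy from its own copy of $\mathcal P_a$. Number the sub-agents $1,\dots,m$. Sub-agent $i$ has neighbor set $\mathcal N_i$ and policy set $\mathcal P_i^{\rm Ex}$ of size $n_i$, which we call *block* $i$. We write $\mathbf x^{\setminus i}$ for $\mathbf x$ with block $i$ set to zero.

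Let $D\ge1$ be an integer such that any two sub-agents are at most $D$ hops apart. One may take $D=2d+1$, however the links of $\mathcal G$ are attached to the sub-agents.

A set of copies is given the utility of the policies it represents, so $f$ remains normalized, monotone and submodular. Distributing $\mathcal R^\star$ among the sub-agents gives a set $\mathcal O=\{o_1,\dots,o_m\}$ with $o_i\in\mathcal P_i^{\rm Ex}$ and $f(\mathcal O)=f(\mathcal R^\star)$.

The multilinear extension $F(\mathbf x)=\mathbb E[f(\mathcal R_{\mathbf x})]$ is affine in each entry, with slope

$$\partial_pF(\mathbf x)=\mathbb E\big[f(\mathcal R_{\mathbf x}\cup\{p\})-f(\mathcal R_{\mathbf x}\setminus\{p\})\big].\tag{4}$$

The quantity in brackets lies between $0$ and $f(\{p\})\le f(\mathcal R^\star)$. If $\mathbf x\le\mathbf y$, the random sets can be coupled so that $\mathcal R_{\mathbf x}\subseteq\mathcal R_{\mathbf y}$. Submodularity then gives

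$$\mathbf 0\le\nabla F(\mathbf y)\le\nabla F(\mathbf x).\tag{5}$$

In particular, $F$ is increasing. Integrating (5) along a direction $\mathbf v\ge\mathbf 0$, within the unit cube, yields

$$\mathbf v\cdot\nabla F(\mathbf x+\mathbf v)\le F(\mathbf x+\mathbf v)-F(\mathbf x)\le\mathbf v\cdot\nabla F(\mathbf x),\tag{6}$$

$$F(\mathbf y+\mathbf v)-F(\mathbf y)\le F(\mathbf x+\mathbf v)-F(\mathbf x)\qquad\text{for }\mathbf x\le\mathbf y.\tag{7}$$

## IV. Distributed Private Policy Selection

We first recall the algorithm of [7].

**Algorithm 1.** Each sub-agent $i$ starts from $\mathbf x_i(0)=\mathbf 0$.

1. *Ascent.* In round $t=0,\dots,T-1$, it estimates $\partial_pF(\mathbf x_i(t))$ for each $p\in\mathcal P_i^{\rm Ex}$ by averaging $K_i$ independent samples of the bracket in (4). It picks a policy $p_i(t)$ with the largest estimate and sets
$$\mathbf x_i^-(t+1)=\mathbf x_i(t)+\tfrac1\lambda\mathbf 1_{p_i(t)},\qquad\mathbf x_i(t+1)=\max_{j\in\mathcal N_i\cup\{i\}}\mathbf x_j^-(t+1).\tag{8}$$
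2. *Private completion.* It adds to block $i$ of $\mathbf x_i(T)$ any nonnegative vector of total mass $1-h$. This gives a probability vector $\mathbf z_i$ on $\mathcal P_i^{\rm Ex}$.
3. *Rounding.* It draws one policy from $\mathbf z_i$, independently of the other sub-agents. The drawn policies form $\bar{\mathcal R}$.

Every sub-agent draws fresh samples in every round. We call the sampling *independent* if each entry $p$ has its own batch of $K_i$ sets, and *shared* if one batch serves the whole block. Ties are broken arbitrarily; Remark 6.1 covers steps that are split among tied policies. In the statements below, the expectation is over the rounding and the probability is over the gradient samples.

**Theorem 4.1 (Sub-optimality gap of Algorithm 1).** *Let $f$ be normalized, monotone increasing and submodular. Let $\epsilon>0$ and $q_i=\mathrm e^{-K_i\epsilon^2/2}$. Then*

$$\mathbb E[f(\bar{\mathcal R})]\ge\frac{1-m\epsilon}{1+mD/\lambda}\,(1-\mathrm e^{-h})\,f(\mathcal R^\star)\tag{9}$$

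*with probability at least $\prod_i(1-q_i)^{n_iT}$ under independent sampling, and at least $\prod_i(1-n_iq_i)_+^T$ under shared sampling.*

Choosing $\epsilon=1/(2\lambda)$ gives the published bound.

**Corollary 4.1 (The bound of Rezazadeh and Kia).** *Let $f$ be as in Theorem 4.1, and let the factors in (3) be nonnegative. Under independent sampling, (2) holds with probability at least $\pi$, even with $\alpha$ raised to $1-m(2d+3/2)/\lambda$. The same is true under shared sampling if $\pi\ge4^{-T}$.*

The next result shows that the shared case needs some restriction. It plays no part in the proofs of the two results above.

**Proposition 4.1 (Limit of shared sampling).** *Under shared sampling, there are an instance with $\pi>0$, a tie-breaking rule and a private completion for which (2) fails for every outcome of the samples.*

The proofs are in the appendix. The idea behind Theorem 4.1 is that an outdated belief vector is too small, so by (5) it overvalues every policy. This only helps in the comparison with the optimum. The chosen policy may be worth less than it appears, but the shortfall is at most the recent gain in the utility of the other blocks. Each gain is recent for only $D$ rounds, and each step has length $1/\lambda$. So a sub-agent loses at most a fraction $D/\lambda$ of the final value of $F$ over the whole run.

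## V. Conclusion

We derived the optimality gap of the γ-private algorithm for monotone submodular utilities from diminishing returns, Hoeffding's inequality and a telescoping sum. The privacy-dependent factor $1-\mathrm e^{-h}$ is unchanged, and the error term becomes linear in $m$. The published success probability holds under independent sampling. Under shared sampling it holds when it is at least $4^{-T}$, but not in general.

## VI. Appendix

**Proof of Theorem 4.1.** The claim is trivial unless $A=1-m\epsilon$ and $f(\mathcal R^\star)$ are both positive. Scale $f$ so that $f(\mathcal R^\star)=1$.

*Sampling.* Suppose that in round $t$, sub-agent $i$ underestimates entry $o_i$ by at most $\epsilon/2$ and overestimates each other entry by at most $\epsilon/2$. Then

$$\partial_{p_i(t)}F(\mathbf x_i(t))\ge\partial_{o_i}F(\mathbf x_i(t))-\epsilon.\tag{10}$$

Given the earlier rounds, each of these $n_i$ conditions fails with probability at most $q_i$, by Hoeffding's inequality. They all hold with probability at least $(1-q_i)^{n_i}$ under independent sampling, and at least $(1-n_iq_i)_+$ under shared sampling. Multiplying these conditional bounds over $i$ and $t$ gives the stated probabilities. Assume from now on that (10) holds for all $i$ and $t$.

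*Consensus.* Let $\bar{\mathbf x}(t)=\frac1\lambda\sum_{0\le s<t}\sum_j\mathbf 1_{p_j(s)}$, which is zero for $t\le0$. Then

$$\bar{\mathbf x}(t+1-D)\le\mathbf x_i(t)\le\bar{\mathbf x}(t),\quad\text{with equality on the right in block }i.\tag{11}$$

The upper bound and the equality are preserved by (8). The lower bound holds because entries never decrease and each value travels one hop per round, starting in the round that creates it.

*One round.* Put $F_t=F(\bar{\mathbf x}(t))$ and $H_t=\sum_iF(\bar{\mathbf x}(t)^{\setminus i})$. The sequence $H_t$ is nondecreasing, and $0\le H_t\le mF_t$. Using monotonicity, then (6), then (5) with (10) and (11), we get

$$1\le F\big(\max(\bar{\mathbf x}(t),\mathbf 1_{\mathcal O})\big)\le F_t+\sum_i\partial_{o_i}F(\bar{\mathbf x}(t))\le F_t+\sum_i\partial_{p_i(t)}F(\mathbf x_i(t))+m\epsilon.\tag{12}$$

Fix $i$ and write $p=p_i(t)$, $\mathbf u=\mathbf x_i(t)$ and $\mathbf w=\bar{\mathbf x}(t+1)\ge\mathbf u$. Let a superscript $0$ or $1$ set entry $p$ to that value, so that $\partial_pF(\mathbf u)=F(\mathbf u^1)-F(\mathbf u^0)$, and likewise for $\mathbf w$. Then

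$$\partial_pF(\mathbf u)-\partial_pF(\mathbf w)\ \le\ F(\mathbf w^0)-F(\mathbf u^0)\ \le\ F(\mathbf w^{\setminus i})-F(\mathbf u^{\setminus i}).\tag{13}$$

The first inequality is $F(\mathbf u^1)\le F(\mathbf w^1)$. The second is (7), since $\mathbf u^0$ and $\mathbf w^0$ agree on block $i$.

By (11), the right sides of (13) sum over $i$ to at most $H_{t+1}-H_{t+1-D}$. Hence (6), (13) and (12) give

$$\lambda(F_{t+1}-F_t)\ge\sum_i\partial_{p_i(t)}F(\bar{\mathbf x}(t+1))\ge A-F_t-(H_{t+1}-H_{t+1-D}).\tag{14}$$

*All rounds.* Rewrite (14) as

$$A-F_{t+1}\le(1-\tfrac1\lambda)(A-F_t)+\tfrac1\lambda(H_{t+1}-H_{t+1-D}).$$

The differences $H_{t+1}-H_{t+1-D}$ are nonnegative, and their sum over $0\le t<T$ telescopes to at most $DH_T\le mDF_T$. Since $\lambda\ge1$ and $(1-1/\lambda)^T\le\mathrm e^{-h}$, iterating gives

$$A-F_T\le\mathrm e^{-h}A+\frac{mD}{\lambda}F_T.$$

Thus $F_T$ is at least the right side of (9).

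*Rounding.* If block $i$ of a belief vector $\mathbf x$ is at most $\mathbf z_i$, then (6) and multilinearity give

$$F(\mathbf x)\le F(\mathbf x^{\setminus i})+\sum_{p\in\mathcal P_i^{\rm Ex}}[\mathbf z_i]_p\,\partial_pF(\mathbf x^{\setminus i})=\sum_{p\in\mathcal P_i^{\rm Ex}}[\mathbf z_i]_p\,F(\mathbf x^{\setminus i}+\mathbf 1_p).$$

So replacing block $i$ by one draw from $\mathbf z_i$ does not decrease $F$ in expectation. Starting from $\bar{\mathbf x}(T)$ and replacing the blocks in turn gives $F_T\le\mathbb E[f(\bar{\mathcal R})]$. ■

**Proof of Corollary 4.1.** Take $\epsilon=1/(2\lambda)$ and $D=2d+1$, so that $q_i=\mathrm e^{-K_i/(8\lambda^2)}$. The fraction in (9) is at least

$$1-m\epsilon-mD/\lambda=1-m(2d+3/2)/\lambda\ge\alpha.$$

Under independent sampling, the claim follows from $1-q_i\ge1-2q_i$.

Under shared sampling, $\pi\ge4^{-T}$ implies $1/4\le(1-2q_i)^{n_i}\le\mathrm e^{-2n_iq_i}$, so $n_iq_i\le\ln2$. By convexity, $1-s\ge\mathrm e^{-2s}$ on $[0,\ln2]$. Therefore $1-n_iq_i\ge(1-2q_i)^{n_i}$. ■

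**Remark 6.1 (Split steps).** In [7] the step is written as the solution of a linear program, so it may be a probability vector $\mathbf v_i$ on several tied policies. The bound (2) still holds, with the same probabilities. Put $\mathbf w=(1-s)\bar{\mathbf x}(t)+s\bar{\mathbf x}(t+1)$, so that

$$\lambda(F_{t+1}-F_t)=\int_0^1\sum_i\mathbf v_i\cdot\nabla F(\mathbf w)\,\mathrm ds.$$

On block $i$, the vector $\mathbf w^0$ now exceeds $\mathbf u^0$ by total mass at most $s/\lambda$. All slopes of $F$ are at most $1$, so this adds at most $s/\lambda$ to the right side of (13). Hence the proof applies with $A=1-m\epsilon-m/(2\lambda)$. At $\epsilon=1/(2\lambda)$, the resulting factor is at least $1-m(2d+2)/\lambda$, which is at least $\alpha$ for $m\ge2$. For $m=1$ we have $H_t=0$, and the factor is $1-1/\lambda\ge\alpha$.

**Proof of Proposition 4.1.** For each possible batch, we supply a policy that looks good on that batch. Take $m$ agents on a complete graph, with $m$ large, $\kappa_a=1$, $\gamma=h=1/2$, $T=m^3$ and $K_i=K=6\lambda^2$. Then $\pi>0$ and $\alpha=1-O(1/m)$. Put $\eta=m^{-1/2}$ and $\theta=m^{-7/8}$.

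*The instance.* Agent $i$ has a policy $o_i$ and a null policy, which receives all of its private mass. Recursively for each *level* $j=1,\dots,T$, it also has a *decoy* $p=(i,j,\mathcal R_1,\dots,\mathcal R_K)$ for every $K$-tuple of sets of lower-level decoys, which may belong to any agents. For a set $\mathcal B$ of decoys, let $\mathcal B_{\le j}$ consist of those of level at most $j$. Define

$$Z_p(\mathcal B)=\sum_{k=1}^K\mathrm e^{-\theta|\mathcal B_{\le j}\,\triangle\,(\mathcal R_k\cup\{p\})|},\qquad b_p=\frac{Z_p}{1+Z_p},\qquad\psi(\mathcal B)=\frac1m\sum_{p\in\mathcal B}\big(1-\eta+4\eta\,b_p(\mathcal B)\big).$$

For a set $\mathcal S$ whose decoys form $\mathcal B$, let

$$f(\mathcal S)=\min\Big\{1-\tfrac1m,\ \ 1-\big(1-\tfrac{|\mathcal S\cap\mathcal O|}{m}\big)\mathrm e^{-\psi(\mathcal B)}\Big\}.$$

Then $f(\emptyset)=0$ and $f(\mathcal R^\star)=f(\mathcal O)=1-1/m$.

To check monotonicity and submodularity, it suffices to add one or two policies to $\mathcal S$. If $|\mathcal B|\ge2m\ln m$, then $\psi\ge\ln m$ on all supersets of $\mathcal B$, so $f$ stays constant. Suppose that $|\mathcal B|<2m\ln m$. The exponents in $Z_p$ are affine in $\mathbf 1_{\mathcal B}$ with slopes in $\{0,\pm\theta\}$. Differentiation then bounds the first and second differences of $b_p$ by $\theta$ and $3\theta^2$ in absolute value. The first and second differences of $\psi$ are therefore, respectively,

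$$\frac{1+O(\eta+\eta\theta|\mathcal B|)}m=\frac{1+o(1)}m\qquad\text{and}\qquad O\Big(\frac{\eta(\theta+\theta^2|\mathcal B|)}m\Big)=o(m^{-2}).$$

So $\mathrm e^{-\psi}$ has negative first differences and positive second differences $\mathrm e^{-\psi}(1+o(1))/m^2$. Hence the second argument of the minimum is monotone and submodular under these additions. Truncation preserves both properties.

*The ascent.* Suppose that all picks before round $t$ are decoys of level at most $t$, and let $\mathcal R_1,\dots,\mathcal R_K$ be agent $i$'s batch. Adding $p=(i,t+1,\mathcal R_1,\dots,\mathcal R_K)$ to $\mathcal R_k$ leaves the existing terms of $\psi$ unchanged and gives $b_p\ge1/2$. It thus multiplies $\mathrm e^{-\psi}$ by at most $\mathrm e^{-(1+\eta)/m}<1-1/m$. So the estimate of $p$ is at least those of $o_i$ and the null policy.

A decoy of higher level does no better than the level-$(t+1)$ decoy obtained by deleting all decoys of level above $t$ from its sets. If ties favor decoys of low level, the pick is therefore a decoy of level at most $t+1$. By induction, every pick is a decoy.

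*The output.* Fix any outcome of the samples. Each agent outputs its null policy with probability $1/2$ and a decoy otherwise, and at most $mT$ decoys can occur. Let $\mathcal B$ be the set of output decoys, and let $j_0$ be the least level with $\mathbb E|\mathcal B_{\le j_0}|\ge m/20$.

Fix $j\ge j_0$ and a set $\mathcal R$ of decoys. The sets $\mathcal B_{\le j}$ and $\mathcal R$ differ in block $i$ with at least the probability that $\mathcal B_{\le j}$ meets that block. This is clear if $\mathcal R$ misses the block, and otherwise they differ with probability at least $1/2$. The blocks are independent, so

$$\mathbb E\,\mathrm e^{-\theta|\mathcal B_{\le j}\triangle\mathcal R|}\le\mathrm e^{-(1-\mathrm e^{-\theta})m/20}\le\mathrm e^{-\theta m/40}.$$

Using $b_p\le1$ below level $j_0$ and $b_p\le Z_p$ at the other levels, we obtain

$$\mathbb E\sum_{p\in\mathcal B}b_p(\mathcal B)\le\frac m{20}+mTK\,\mathrm e^{-\theta m/40}\le\frac m{16}.$$

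Hence $\mathbb E\,\psi(\mathcal B)\le1/2-\eta/4$. Jensen's inequality gives

$$\mathbb E[f(\bar{\mathcal R})]\le1-\mathrm e^{-1/2+\eta/4}=1-\mathrm e^{-1/2}-\Omega(m^{-1/2}).$$

The right side of (2) is $1-\mathrm e^{-1/2}-O(1/m)$, so (2) fails for large $m$. ■
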